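# Learning and the 1/4 Barrier in Robust Sequential Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discounted i.i.d. search with free recall, Schlag and Zapechelnyuk showed that a constant stopping probability secures 1/4 of the optimal payoff after every history, and that no rule secures more against all distributions. We ask how far this improves when the distribution is known to lie in a smaller set. For a convex set, the best guarantee remains 1/4 if and only if the means are unbounded. For discount factors near one, we construct line segments of distributions on which a learning rule secures almost the whole optimum, while all rules with a given bounded memory stay near 1/4. For regular distributions, the best guarantee is again exactly 1/4. Suppose in addition that the virtual value has slope at least $1/N$, or that values are at most $N$ times the outside option. Then, for each fixed discount factor, the best guarantee is $1/4+(\pi^2/4+o(1))/(\log^*N)^2$ as $N\to\infty$, where $\log^*$ is the iterated logarithm. Stationary rules gain only $O((\ln N)^{-1/3})$.

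*JEL Classification:* D83, D81, C44

## 1. Introduction

Imagine that you are selling a house and offers come in week by week. You do not know their distribution, but you know something about it. Perhaps an agent has told you what buyers pay, though not how often they turn up. Perhaps you are willing to assume that offers are regular, as auction theorists do. What is such knowledge worth? And should it make you pay attention to offers that you will never accept?

We study these questions in the model of Schlag and Zapechelnyuk (2021), henceforth SZ. Alternatives are i.i.d., recall is free, and payoffs are discounted. A rule is judged by the fraction of the optimal payoff that it secures under every feasible distribution and after every history. The best attainable fraction is the *dynamically robust ratio*. SZ prove that it is always at least 1/4, with equality when all distributions on an unbounded set of values are feasible. They observe that further information allows better rules, but do not quantify the gain outside the classes they solve.

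SZ also find that their searcher need not learn. Their optimal rules are *stationary*, meaning that they use only the best alternative found so far. The explanation offered is that, if the feasible set is convex, no history removes any distribution from the worst-case calculation.

Our first contribution determines when a convex restriction has any value. The ratio equals 1/4 exactly when the feasible means are unbounded (Theorem 1). So nothing is gained by knowing that the density is decreasing, or by knowing the distribution up to an arbitrarily small contamination.

Our second contribution is an example in which the value of learning is as large as it can be. The distribution of offers is known, their arrival probability is not, and the searcher is sufficiently patient. The feasible set is a line segment, so it is convex. Yet stationary rules secure barely more than 1/4, whereas a rule that counts recent offers secures almost 1. The example can be tuned to defeat any given bounded memory (Theorem 2). This leaves the theorems of SZ intact, but shows that convexity alone cannot justify stationarity.

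Our third and main contribution concerns regular distributions. They form a nonconvex set that excludes the two-point lotteries behind the bound of SZ. Nevertheless, the ratio is still exactly 1/4 (Theorem 3). This conclusion is very fragile. Require the virtual value to have slope at least $1/N$, or cap values at $N$ times the outside option. Then, for every fixed discount factor, the ratio becomes

$$\frac14+\frac{\pi^2}{4(\log^*N)^2}+O\big((\log^*N)^{-3}\big)\qquad\text{as }N\to\infty,$$

where $\log^*N$ is the number of times one must take the logarithm of $N$ to reach a number at most 1. Stationary rules capture a vanishing share of this gain (Theorem 3′).

The rule that attains this rate has two features. It compares the latest offer with the best one, and is more inclined to stop when the latest offer is poor. It also corrects itself: when a new offer suggests that the previous stopping probability was too high, it goes temporarily below the probability that it now considers right. The correction protects the guarantee after misleading histories.

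### Alternative Approaches to Unknown Distributions

Bayesian search with learning goes back at least to Rothschild (1974). Prior-free work has mostly evaluated rules at the outset only, and without recall. Correa et al. (2019) show that, with a finite horizon and an unrestricted distribution, the best guarantee relative to the expected maximum is $1/e$. Goldenshluger and Zeevi (2022) and Russo et al. (2021) obtain asymptotically optimal rules under restrictions on the distribution. In the latter paper, a single sample suffices for certain heavy-tailed location families as discounting vanishes.

These results do not control performance after unlikely histories. Lim and Park (2026) discuss why ex ante minimax rules may be abandoned once data are seen. For the criterion used here, SZ is the closest work that we know of. We are not aware of earlier bounds specific to regular distributions or to general convex sets.

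### Other Related Literature

Regularity is due to Myerson (1981). The strengthening that we use was introduced by Cole and Roughgarden (2014) and, independently, by Schweizer and Szech (2019). See also Ewerhart (2013) for its formulation through generalized concavity. The idea that one draw from a regular distribution is already informative comes from Dhangwatnotai et al. (2015).

We take from SZ the insight that 1/4 is the product of two factors, one for waiting and one for accepting. Our treatment of the resulting chains of inequalities is the classical one for chain sequences (Wall, 1948). Discarding old data to obtain guarantees from every starting date is familiar from adaptive regret (Hazan and Seshadhri, 2009). Our correction term resembles promise keeping in self-enforcing contracts (Thomas and Worrall, 1988).

## 2. Model

### 2.1. Setting

An individual has an outside option $x_0>0$ and a discount factor $\delta\in(0,1)$. She observes i.i.d. draws $x_1,x_2,\dots$ from an *environment* $F$, which is a distribution on $\mathbb R_+$ with finite mean $\mu_F$. Stopping in round $t$ yields $\delta^ty_t$, where $y_t=\max\{x_0,\dots,x_t\}$ is the *best-so-far alternative*. Never stopping yields zero. A draw $x_t>y_{t-1}$ is a *record*.

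A *decision rule* $p$ measurably assigns a stopping probability to each history $(x_0,\dots,x_t)$. It is *stationary* if this probability depends only on $y_t$. It has *memory $W$* if this probability depends only on $t$, $y_t$, and the last $W$ draws.

We write $\xi$ for a generic draw and $F_0$ for the point mass at zero, and we put

$$\bar F(v)=\Pr(\xi>v),\qquad \mu_F(Z)=E\min\{\xi,Z\},\qquad \nu=\frac{\delta}{1-\delta},\qquad \beta=\frac{\delta}{2-\delta}.$$

### 2.2. Performance Criterion

Let $U_p(F,h)$ be the expected payoff of $p$ from history $h$ onward, discounted to the date of $h$. If $h$ has best-so-far alternative $y$, the optimal payoff is $V(F,y)=\max\{y,c_F\}$ (Weitzman, 1979). The reservation value $c_F$ solves $c_F=\delta E\max\{c_F,\xi\}$. Hence

$$c_F=\nu\int_{c_F}^\infty\bar F(v)\,dv\qquad\text{and}\qquad \delta\mu_F\le c_F\le\nu\mu_F.\tag{1}$$

A history is *consistent* with $F$ if its draws lie in the support of $F$. For finitely supported $F$, this means that it has positive probability. Given a nonempty set $\mathcal F$ of feasible environments, the *performance ratio* of $p$ is

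$$R_p(x_0,\mathcal F)=\inf_{F\in\mathcal F}\ \inf_{h\text{ consistent with }F}\ \frac{U_p(F,h)}{V(F,y)}.$$

Allowing priors over $\mathcal F$ does not change this infimum (SZ, Proposition 1). Let $R^*(x_0,\mathcal F)$ be the supremum of $R_p$ over all rules, and $R^{\rm st}(x_0,\mathcal F)$ the supremum over stationary rules.

The rule of SZ always stops with probability $\bar p=(1-\delta)/(2-\delta)$. By their Theorem 2(a), which Proposition 2 below contains,

$$1/4\le R^{\rm st}\le R^*\le1.$$

### 2.3. First Insights

#### 2.3.1. Acceptance Factors

Fix a history $h$ with best-so-far alternative $y$, and renumber the rounds so that $h$ is round 0. Denote the subsequent draws by $\xi_1,\xi_2,\dots$ and the history in round $t$ by $h^t$. Let

$$p_t=p(h^t),\qquad S_t=\prod_{0\le j<t}(1-p_j),\qquad \Delta_t=y_t-y_{t-1}.$$

Along a sequence of draws, the discounted probability of stopping from round $t$ onward is

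$$A_t=\sum_{s\ge t}\delta^{s-t}p_s\prod_{t\le j<s}(1-p_j).$$

We call $a_p(F,h)=E A_0$ the *acceptance factor*.

Put $\Phi_p(b)=p+(1-p)\delta b$ for $p,b\in[0,1]$. This is increasing in both arguments and has slope at most $\delta$ in $b$. Moreover,

$$A_t=\Phi_{p_t}(A_{t+1})=\lim_{s\to\infty}\Phi_{p_t}\circ\dots\circ\Phi_{p_s}(b)\quad\text{for every }b\in[0,1].\tag{2}$$

The map $\Phi_p$ has fixed point $b$ when $p$ equals

$$q(b)=\frac{(1-\delta)b}{1-\delta b}.$$

Thus $A_t\in[b,b']$ whenever $p_s\in[q(b),q(b')]$ for all $s\ge t$. Note that $\bar p=q(1/2)$, that $q(b)\le b$, and that $1-\delta\le q'\le2$ on $[0,3/4]$.

For $\eta\in[0,1/4]$, call a rule *$\eta$-close* if all its stopping probabilities lie in $[q(\frac12-\eta),q(\frac12+\eta)]$. Such a rule satisfies $|A_t-\frac12|\le\eta$ and $|p_t-\bar p|\le2\eta$.

**Lemma 1.** *For every rule $p$, history $h$, and environments $F$ and $G$:*

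*(a) $\sum_{t\ge1}\delta^tE S_t=\nu\,(1-a_p(F,h))$.*

*(b) $U_p(F,h)=y\,a_p(F,h)+\sum_{t\ge1}\delta^tE\big[S_t\,\Delta_t\,a_p(F,h^t)\big]$.*

*(c) $|a_p(F,h)-a_p(G,h)|\le\nu\|F-G\|$, where $\|F-G\|$ is the total variation distance. If $p$ is $\eta$-close, the bound improves to $2\eta\nu\|F-G\|$.*

The proof is in Appendix A.1. We often apply (c) with $G$ equal to $F$ conditioned on a set $I$, in which case $\|F-G\|=\Pr(\xi\notin I)$.

#### 2.3.2. Waiting and Accepting

Suppose that the gains from search come from rare large draws. Then the payoff ratio is roughly one minus the acceptance factor before such a draw, times the acceptance factor after it. The next two propositions make this precise for rules that need not be stationary.

**Proposition 1.** *Let $h$ be consistent with $F$, and let $y\le c=c_F$. Let $Z\in(0,\infty]$ and $B\in[0,1]$. Suppose that $a_p(F,h')\le B$ for every consistent history $h'$ that ends with a record of value at most $Z$. Then*

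$$\frac{U_p(F,h)}{V(F,y)}\le\big(1-a_p(F,h)\big)B+\frac1c\Big(y+\nu\int_y^c\bar F(v)\,dv+\nu E\big[\xi\mathbf 1_{\{\xi>Z\}}\big]\Big).$$

**Proposition 2.** *There is a constant $C_0$, depending only on $\delta$, such that the following hold for every $\eta$-close rule $p$, environment $F$, and history $h$. Write $V=V(F,y)$.*

*(a) We have*

$$\frac{U_p(F,h)}{V}\ge\frac14+\frac{\max\{y,\ \beta\mu_F(V)\}}{4V}-C_0\eta.$$

*(b) Let $y\le c_F\le Z<\infty$ and $b\le\frac12+\eta$. If $a_p(F,h')\ge b$ for every history $h'$ that ends with a record above $Z$, then*

$$\frac{U_p(F,h)}{V}\ge\big(1-a_p(F,h)\big)\,b-C_0\eta\,\frac{\mu_F(Z)}{c_F}.$$

The proofs are in Appendices A.2 and A.3. Part (a) of Proposition 2 says that the rule of SZ has room to spare unless rare large draws dominate. Part (b) handles the remaining case. It is essential that its error is proportional to $\eta$, because the gains we seek are no larger than that.

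## 3. Convex Environments

We begin with sets that are closed under mixtures of distributions.

**Theorem 1.** *Let $\mathcal F$ be convex.*

*(a) If $\sup_{F\in\mathcal F}\mu_F=\infty$, then $R^*(x_0,\mathcal F)=1/4$.*

*(b) If $\sup_{F\in\mathcal F}\mu_F<\infty$, then $R^{\rm st}(x_0,\mathcal F)>1/4$.*

The idea behind (a) is to select the environment and history at which the rule is most eager to stop, and then to mix in a little of an environment with an enormous mean. The rule barely reacts, although waiting has become very valuable. The proof is in Section 3.1.

By Theorem 1, stationary rules beat 1/4 on a convex set whenever any rule does. One might hope that they also achieve a fair share of the possible improvement. They need not.

**Theorem 2.** *Fix $x_0>0$, $\varepsilon>0$, and an integer $W\ge0$. For every $\delta$ sufficiently close to 1, there is a finitely supported distribution $G$ such that, on the segment*

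$$\mathcal F=\{(1-s)F_0+sG:\ s\in[0,1]\},$$

*(a) every rule with memory $W$, and so every stationary rule, has performance ratio at most $1/4+\varepsilon$;*

*(b) some rule has performance ratio at least $1-\varepsilon$.*

The proof is in Appendix A.4.

Here $s$ is the probability that an offer arrives, and $G$ is the known distribution of offers. Almost all offers in the example are worse than the outside option, but their frequency reveals $s$. As SZ point out, the past may always be misleading, so no interior value of $s$ is ever excluded. However, a continuation payoff is an expectation over future draws, and these come from the environment under which the rule is being judged. A rule that keeps renewing its estimate, and stops slowly enough, recovers from any history before much is lost.

### 3.1. Proof of Theorem 1

*Part (a).* Fix a rule $p$. Let $B$ be the supremum of $a_p(F,h)$ over all $F\in\mathcal F$ and all $h$ consistent with $F$. Given $\sigma\in(0,1)$, choose such a pair with $a_p(F,h)\ge B-\sigma$.

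For $G\in\mathcal F$, let $H=(1-\sigma)F+\sigma G\in\mathcal F$. Then $h$ is consistent with $H$, and Lemma 1(c) gives $a_p(H,h)\ge B-(1+\nu)\sigma$. By (1), $c_H\ge\delta\sigma\mu_G$, which exceeds $y$ when $\mu_G$ is large. Also, $\int_y^{c_H}\bar H\le\mu_F+\sigma c_H$. Proposition 1 with $Z=\infty$ yields

$$R_p\le(1-B)B+(1+2\nu)\sigma+\frac{y+\nu\mu_F}{\delta\sigma\mu_G}.$$

Letting $\mu_G\to\infty$ and then $\sigma\to0$ gives $R_p\le1/4$.

*Part (b).* By (1), there is a finite $\bar c\ge x_0$ with $c_F\le\bar c$ for all $F\in\mathcal F$. Consider the $\eta$-close stationary rule

$$p(y)=q\big(\tfrac12+\eta\min\{y/\bar c,1\}\big).$$

Fix $\kappa\in(0,1/2)$ and write $c=c_F$. If $y\ge c/2$ or $\mu_F(c)\ge\kappa c$, Proposition 2(a) gives a payoff ratio of at least $\frac14+\beta\kappa/4-C_0\eta$.

Otherwise, $x_0\le y<c/2$ and $\bar F(c/2)\le2\kappa$. Conditioning on $\xi\le c/2$ and applying Lemma 1(c), we obtain

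$$a_p(F,h)\le\tfrac12+\frac{\eta c}{2\bar c}+4\eta\nu\kappa.$$

After a record above $c$, the acceptance factor is at least $\frac12+\eta c/\bar c$. Proposition 2(b) with $Z=c$ gives a payoff ratio of at least

$$\frac14+\eta\Big(\frac{x_0}{4\bar c}-\eta-(4\nu+C_0)\kappa\Big).$$

Choosing first $\kappa$ and then $\eta>0$ small enough makes both bounds exceed 1/4. ∎

## 4. Regular Environments

For $\alpha\in[0,1)$, call $F$ *$\alpha$-regular* if the function $\bar F^{\,\alpha-1}:\mathbb R\to[1,\infty]$ is convex. If $F$ has a smooth positive density $f$ on an interval, this says that the virtual value $v-\bar F(v)/f(v)$ has slope at least $\alpha$. The case $\alpha=0$ is Myerson's regularity.

For $\bar x\in(x_0,\infty]$, let $\mathcal R(\alpha,\bar x)$ be the set of $\alpha$-regular environments whose values are at most $\bar x$. Define

$$N=\min\{1/\alpha,\ \bar x/x_0\}\in(1,\infty].$$

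Thus $N=\infty$ means that regularity is the only restriction.

### 4.1. Dynamically Robust Performance

**Theorem 3.** *For all $x_0$ and $\delta$, $R^*(x_0,\mathcal R(0,\infty))=1/4$.*

A finite $N$ raises the ratio, and the gain fades extremely slowly as $N$ grows.

**Theorem 3′.** *Fix $\delta\in(0,1)$. As $N\to\infty$ through finite values,*

*(a)* $\displaystyle R^*(x_0,\mathcal R(\alpha,\bar x))=\frac14+\frac{\pi^2}{4(\log^*N)^2}+O\big((\log^*N)^{-3}\big)$;

*(b)* $\displaystyle R^{\rm st}(x_0,\mathcal R(\alpha,\bar x))\le\frac14+O\big((\ln N)^{-1/3}\big)$.

*The implied constants depend only on $\delta$.*

The proofs are in Appendix B.

To see where the iterated logarithm comes from, consider a Pareto distribution with tail $1/v$, truncated at an unknown point $z$. Its mean is about $\ln z$. An individual who holds $z_k$ cannot distinguish truncation at $z_k$ from truncation at a much larger $z_{k+1}$. The difference matters to her only if $\ln z_{k+1}$ is large relative to $z_k$. The relevant truncation points therefore form a tower of exponentials, and about $\log^*N$ of them fit below $N$.

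If $B_k$ is the largest acceptance factor under the $k$th truncation, the ratio is at most about $(1-B_k)B_{k+1}$. To beat 1/4, these factors must rise at every step. With $m$ of them, the best achievable value is about $1/(4\cos^2(\pi/m))$.

**Remark 1.** The upper bounds in Theorems 3 and 3′(a) use only truncated Pareto distributions with a known scale and a known exponent. Ignorance of the upper endpoint alone suffices.

### 4.2. A Rule That Learns

The difficulty in matching the upper bound is that the individual does not know the scale of $F$. She therefore cannot tell from $y$ alone how high up the tower she is. This is what defeats stationary rules. But under regularity, a single draw is rarely far from the median, so the ratio $y_t/x_t$ indicates her position.

The rule uses a small number $\omega>0$, thresholds $1=T_0<T_1<\dots<T_m$, and targets $b_0<b_1<\dots<b_m\le\frac12+\omega$. These are specified in Appendix B.3.

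- In the initial round, and whenever $x_t$ is a record, stop with probability $p_t=q(\frac12+\omega)$.
- In any other round, let the *level* be the largest $k\le m$ such that $x_t\le y_t/T_k$. Stop with probability

$$p_t=q(b_k)-\frac{\big(p_{t-1}-q(b_k)\big)^+}{\delta\,(1-p_{t-1})}.\tag{3}$$

The first term in (3) aims at the acceptance factor $b_k$. The second term exactly offsets any excess stopping probability in the previous round. Apart from the best-so-far alternative, the rule carries just one number from round to round.

## 5. Conclusion

The guarantee of 1/4 cannot be improved by regularity, nor by a convex restriction that leaves the mean unbounded. Where an improvement is possible, it may depend almost entirely on learning from rejected offers, even when no history rules out any interior point of the feasible set.

Theorem 3′ is asymptotic. Its constants are large, so it gives no useful numerical estimate for moderate $N$. The exact ratio for a fixed $\alpha>0$ remains open, as does the exact rate for stationary rules.

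## Appendix A. First Insights and Convex Environments

### A.1. Proof of Lemma 1

Since $S_tp_t=S_t-S_{t+1}$, summation by parts gives $A_0=1-\nu^{-1}\sum_{t\ge1}\delta^tS_t$. This proves (a).

Substitute $y_s=y+\sum_{t=1}^s\Delta_t$ into $U_p=E\sum_s\delta^sS_sp_sy_s$ and exchange the nonnegative sums. This gives

$$U_p=yEA_0+\sum_{t\ge1}\delta^tE[S_t\Delta_tA_t].$$

Conditioning on $h^t$ proves (b).

For (c), couple the draws from $F$ and $G$ so that they differ with probability $\|F-G\|$ in each round. If they first differ in round $t$, the two values of $A_0$ differ by at most $\delta^t$ times the difference in $A_t$. The latter is at most 1 in general, and at most $2\eta$ for an $\eta$-close rule. Now sum over $t\ge1$. ∎

### A.2. Proof of Proposition 1

Since $\Delta_t>0$ only at records, almost surely

$$\Delta_t\,a_p(F,h^t)\le B(\xi_t-y)^++\xi_t\mathbf 1_{\{\xi_t>Z\}}.$$

The right side is independent of $S_t$. By Lemma 1(a) and (b),

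$$U_p(F,h)\le y+\nu\big(1-a_p(F,h)\big)\Big(B\,E(\xi-y)^++E\big[\xi\mathbf 1_{\{\xi>Z\}}\big]\Big).$$

By (1), $\nu E(\xi-y)^+=c+\nu\int_y^c\bar F$. Dividing by $V(F,y)=c$ completes the proof. ∎

### A.3. Proof of Proposition 2

Write $c=c_F$ and $\bar S_t=(1-\bar p)^t$. Then $\delta^t\bar S_t=\beta^t$ and $|S_t-\bar S_t|\le2\eta t$.

*Step 1. The rule of SZ.* We have $E\Delta_t=\int_y^\infty(1-\bar F)^{t-1}\bar F$. So Lemma 1(b) gives $U_{\bar p}=\frac12\int_0^\infty g$, where

$$g(v)=1\ \text{ for }v<y,\qquad g(v)=\frac{\nu\bar F(v)}{2+\nu\bar F(v)}\ \text{ for }v\ge y.$$

The function $g$ is nonincreasing and satisfies $g\ge\beta\bar F$. If $y\le c$, then by (1),

$$\int_c^\infty g\ge\frac{c}{2+\nu\bar F(c)}=\frac c2\big(1-g(c)\big)\ge\frac c2-\frac12\int_0^cg.$$

Hence $U_{\bar p}\ge\frac c4+\frac14\int_0^cg$, and so

$$U_{\bar p}\ge\tfrac14V+\tfrac14\max\{y,\ \beta\mu_F(V)\}.\tag{4}$$

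If $y>c$, then (4) reads $U_{\bar p}\ge y/2$, which also holds.

*Step 2. Part (a).* We have $|S_ta_p(F,h^t)-\bar S_t/2|\le(t+1)\eta$ and $E\Delta_t\le\mu_F\le V/\delta$. By Lemma 1(b),

$$|U_p-U_{\bar p}|\le\eta V\Big(1+\sum_{t\ge1}(t+1)\delta^{t-1}\Big).$$

Together with (4), this proves (a).

*Step 3. Part (b).* All acceptance factors are at least $\frac12-\eta$, so we may assume that $b\ge\frac12-\eta$. Let $\psi(x)=b$ for $x>Z$, and $\psi(x)=\frac12-\eta$ otherwise. Then $\Delta_ta_p(F,h^t)\ge\Delta_t\psi(\xi_t)$. Put $Q_t=S_t\psi(\xi_t)-\bar S_t/2$, so that $|Q_t|\le(t+1)\eta$ and

$$U_p-U_{\bar p}\ge-\eta y+\sum_{t\ge1}\delta^tE[\Delta_tQ_t].\tag{5}$$

We replace $\Delta_t$ by $D_t=(\xi_t-Z)^+$. Considering the cases $y_{t-1}\le Z$ and $y_{t-1}>Z$ separately, we get

$$|\Delta_t-D_t|\le\min\{\xi_t,Z\}+D_t\mathbf 1_{\{y_{t-1}>Z\}}.$$

Here $ED_t\le c/\nu\le Z/\nu$ by (1), and $\Pr(y_{t-1}>Z)\le t\bar F(Z)\le t\mu_F(Z)/Z$. By independence,

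$$E|\Delta_t-D_t|\le(1+t/\nu)\,\mu_F(Z).$$

The replacement therefore changes (5) by at most $\eta\mu_F(Z)\sum_{t\ge1}\delta^t(t+1)(1+t/\nu)$.

By Lemma 1(a) and the independence of $S_t$ and $\xi_t$,

$$\sum_{t\ge1}\delta^tE[D_tQ_t]=\nu\,ED_1\cdot\Big[\big(1-a_p(F,h)\big)b-\tfrac14\Big].$$

The bracket is at most $2\eta$ in absolute value, and $c-\nu\mu_F(Z)\le\nu ED_1\le c$. Thus, for a suitable $C_0$,

$$U_p\ge U_{\bar p}-\eta y-\frac c4+c\big(1-a_p(F,h)\big)b-C_0\eta\,\mu_F(Z).$$

By (4) and $\eta\le1/4$, the first three terms have a nonnegative sum. Dividing by $V=c$ proves (b). ∎

### A.4. Proof of Theorem 2

Rescale so that $x_0=1$. Fix an integer $K\ge\max\{2,15/\varepsilon\}$, and let

$$z_k=K^{2k},\qquad\lambda_k=(W+1)K^{3(K-k)},\qquad k=1,\dots,K.$$

Take $\nu>\sum_k\lambda_k$. Let $G$ put probability $\lambda_k/\nu$ on $z_k$ and the remainder on $1/2$. Write $F_s=(1-s)F_0+sG$. All $F_s$ with $0<s<1$ have the same support, and we consider only histories with draws in this support.

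*Part (a).* Let $p$ have memory $W$. Put $s_k=1/(K\lambda_k)$ and $F^k=F_{s_k}$. The numbers $s_k$ increase with $k$, and $Ws_k\le1/K$. Let $B_k$ be the supremum of $a_p(F^k,h)$ over histories with best-so-far alternative $z_k$.

Fix $k<K$ and such a history $h$. Under $F^{k+1}$, the value $z_{k+1+i}$ has probability $K^{-1-3i}/\nu$. Consequently, under $F^{k+1}$,

$$\nu\Pr(\xi>z_k)\le\frac2K,\qquad\nu E\big[\xi\mathbf 1_{\{\xi>z_{k+1}\}}\big]\le2z_k,\qquad c_{F^{k+1}}\ge\frac{z_{k+1}}{K+1}\ge\frac{Kz_k}{2}.\tag{6}$$

We claim that

$$a_p(F^{k+1},h)\ge a_p(F^k,h)-5/K.\tag{7}$$

Start from a sequence of draws from $F^k$. Independently overwrite each draw, with probability $(s_{k+1}-s_k)/(1-s_k)\le s_{k+1}$, by a fresh draw from $G$. The result is a sequence of draws from $F^{k+1}$. Run $p$ on both sequences, using the same uniform random variables for the stopping decisions. Let $\tau$ and $\tau'$ be the respective stopping rounds.

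Let $\tau_1$ be the first round in which either sequence exceeds $z_k$. By (6), $E\delta^{\tau_1}\le4/K$. Let $\mathcal E$ be the event that $\tau<\infty$ and one of the last $W$ draws up to round $\tau$ is overwritten. The overwriting is independent of $\tau$, so $\Pr(\mathcal E)\le1/K$.

If $\tau<\tau_1$ and $\mathcal E$ fails, the two stopping probabilities in round $\tau$ coincide, and so $\tau'\le\tau$. Hence in all cases

$$\delta^{\tau'}\ge\delta^\tau-\delta^{\tau_1}-\mathbf 1_{\mathcal E}.$$

Taking expectations proves (7).

Apply Proposition 1 to $F^{k+1}$ and $h$, with $Z=z_{k+1}$ and $B=B_{k+1}$. By (6), its error term is at most $8/K$. Using (7) and optimizing over $h$, we obtain

$$R_p\le(1-B_k)B_{k+1}+13/K.$$

Some $k<K$ satisfies $B_{k+1}-B_k\le1/(K-1)\le2/K$. Therefore $R_p\le1/4+15/K$.

*Part (b).* Let $c(s)$ solve $c=s\sum_k\lambda_k(z_k-c)^+$. This function is Lipschitz and does not depend on $\delta$. Its equation agrees with (1) for $c\ge1/2$, so $V(F_s,y)=\max\{y,c(s)\}$ for all $y\ge1$.

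Put $L=\lceil\nu^{1/2}\rceil$ and $L'=\lceil\nu^{7/8}\rceil$. Let $\hat s$ be the fraction of nonzero values among the last $L$ draws, with $\hat s=1$ if there have been fewer than $L$ draws. In each round, toss a coin with success probability $\nu^{-3/4}$. Stop if the toss succeeds and $y_t\ge c(\hat s)-\varepsilon/4$.

Fix $s$ and a history $h$, and count rounds from $h$. Consider three events:

1. $|c(\hat s)-c(s)|\le\varepsilon/4$ in every round from $L$ to $2\nu^2$;
2. no toss succeeds before round $L$;
3. every block of $L'$ consecutive rounds up to round $2\nu^2$ contains a success.

By Hoeffding's inequality and union bounds, all three hold with probability tending to 1 as $\nu\to\infty$, uniformly in $s$ and $h$.

Let $\tau$ be the stopping round, let $\tau^*$ be the first round with $y_t\ge c(s)$, and let $\bar\tau=\min\{\tau,\tau^*,\lfloor\nu^2\rfloor\}$. Continuing is optimal before $\tau^*$, so optional stopping gives

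$$V(F_s,y)=E\big[\delta^{\bar\tau}V(F_s,y_{\bar\tau})\big].$$

Suppose that the three events hold and $\nu$ is large. There are three cases.

- If $\bar\tau=\tau^*$, then $\tau\le\tau^*+L+L'$. So $\delta^\tau y_\tau\ge\delta^{L+L'}\delta^{\bar\tau}V(F_s,y_{\bar\tau})$, where $\delta^{L+L'}\to1$.
- If $\bar\tau=\tau<\tau^*$, then $\tau\ge L$. So $y_\tau\ge c(s)-\varepsilon/2=V(F_s,y_\tau)-\varepsilon/2$.
- Otherwise $\bar\tau=\lfloor\nu^2\rfloor$, and $\delta^{\bar\tau}\to0$.

All payoffs lie in $[0,z_K]$. Hence $U_p(F_s,h)\ge V(F_s,y)-\varepsilon/2-o(1)$, uniformly in $s$ and $h$. Since $V(F_s,y)\ge1$, this proves (b). ∎

## Appendix B. Regular Environments

Throughout this appendix $x_0=1$, and all constants depend only on $\delta$.

We use the following fact twice. If $\rho>0$ is fixed, $t_1$ is a large enough constant, and $t_{k+1}=\exp(t_k^\rho)$, then

$$\log^*t_k=k+O(1).\tag{8}$$

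Indeed, $v_k=\rho t_k^\rho/2$ satisfies $v_{k+1}=\frac\rho2e^{2v_k}$. So $v_{k+1}\ge e^{v_k}$ and $4v_{k+1}\le e^{4v_k}$. Constant factors and constant powers change $\log^*$ by a bounded amount.

### B.1. Proof of Theorem 3 and of the Upper Bound in Theorem 3′(a)

Let $\gamma=1/(1-\alpha)$. For finite $z\in(1,N]$, let $P_z$ be the Pareto distribution with tail $v^{-\gamma}$ on $[1,\infty)$, conditioned on $[1,z]$. Its inverse hazard rate is $(v/\gamma)(1-(v/z)^\gamma)$, whose derivative is at most $1-\alpha$. Thus $P_z\in\mathcal R(\alpha,\bar x)$.

Since $\gamma-1\le1/(z-1)$, the mean of $P_z$ is at least $z^{1-\gamma}\ln z\ge(\ln z)/e$. Using (1), we have

$$\bar P_z(v)\le1/v\qquad\text{and}\qquad c_{P_z}\ge(\delta/e)\ln z.\tag{9}$$

Take a large constant $z_1\ge e/\delta$, and let $z_{k+1}=\exp(z_k^2)$. Let $m\ge2$ satisfy $z_m\le N$. Fix a rule $p$ with ratio $R=R_p\ge1/4$. For $k\le m$, let $B_k$ be the supremum of $a_p(P_{z_k},h)$ over histories consistent with $P_{z_k}$.

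Let $k<m$ and let $h$ be consistent with $P_{z_k}$. Then $h$ is also consistent with $P_{z_{k+1}}$, and $1\le y\le z_k$. The two distributions are within $1/z_k$ in total variation. By Lemma 1(c),

$$a_p(P_{z_{k+1}},h)\ge a_p(P_{z_k},h)-\nu/z_k.$$

By (9), the reservation value $c$ of $P_{z_{k+1}}$ is at least $\delta z_k^2/e\ge z_k$. The error term in Proposition 1, with $Z=\infty$, is at most $(z_k+\nu\ln c)/c=O(1/z_k)$. Optimizing over $h$, we obtain, for some constant $C$,

$$R\le(1-B_k)B_{k+1}+C/z_k,\qquad k=1,\dots,m-1.\tag{10}$$

Since $R\ge1/4$, this implies $\sqrt{(1-B_k)B_{k+1}}\ge\sqrt R-2C/z_k$.

Put $\phi=\pi/(m+1)$ and $w_k=\sin k\phi$. By the inequality of arithmetic and geometric means,

$$\sum_{k<m}2w_kw_{k+1}\sqrt{(1-B_k)B_{k+1}}\le\sum_{k<m}\big[(1-B_k)w_k^2+B_{k+1}w_{k+1}^2\big]\le\sum_{k=1}^mw_k^2=\frac{m+1}2.$$

Moreover,

$$\sum_{k<m}w_kw_{k+1}=\frac{m+1}2\cos\phi,\qquad\sum_{k<m}\frac{w_kw_{k+1}}{z_k}\le\phi^2\sum_{k\ge1}\frac{k(k+1)}{z_k}=O(m^{-2}).$$

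It follows that $2\sqrt R\cos\phi\le1+O(m^{-3})$, and hence

$$R\le\frac14+\frac{\pi^2}{4m^2}+O(m^{-3}).$$

If $N=\infty$, then $m$ is arbitrary, which proves Theorem 3. If $N$ is finite and large, (8) allows $m=\log^*N+O(1)$. This proves the upper bound in Theorem 3′(a). ∎

**Remark 2.** This bound does not depend on null sets of histories. Each $P_{z_k}$ is absolutely continuous with respect to $P_{z_{k+1}}$. So, with essential suprema in the definition of $B_k$, inequality (10) also holds if the guarantee is required only almost surely.

### B.2. Proof of Theorem 3′(b)

Write a stationary rule as $p(y)=q(b(y))$. For large $N$, put

$$\ell=(\ln N)^{1/3},\qquad K=\exp(\ell^2),\qquad J=\lfloor\ell\rfloor,$$

so that $K^J\le N$. For $j=0,\dots,J$, let $B_j=\sup\{b(y):1\le y\le K^j\}$. Some $j<J$ satisfies $B_{j+1}\le B_j+1/J$. Choose $y\in[1,K^j]$ with $b(y)\ge B_j-1/J$.

Let $F$ be $P_K$ with all values multiplied by $y/\ell$. Its support contains $y$ and lies in $[0,K^{j+1}]$. So $F$ is feasible and is consistent with $h=(1,y)$. By (9), $\bar F(y)\le1/\ell$ and $c_F\ge\delta\ell y/e\ge y$.

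By Lemma 1(c), $a_p(F,h)\ge b(y)-\nu/\ell$. At every history consistent with $F$, the acceptance factor is at most $B_{j+1}$. Proposition 1 with $Z=\infty$ gives

$$R_p\le\Big(1-B_{j+1}+\frac2J+\frac\nu\ell\Big)B_{j+1}+\frac{e}{\delta\ell}+\frac\nu\ell\le\frac14+O(1/\ell).\qquad∎$$

### B.3. Proof of the Lower Bound in Theorem 3′(a)

We first record what we need from regularity.

**Lemma 2.** *Let $N<\infty$, $F\in\mathcal R(\alpha,\bar x)$, and $c_F>1$. Then the median $\theta=\inf\{v:\bar F(v)\le1/2\}$ is positive, $c_F\le3\nu N\theta$, and*

$$\Pr(\xi>v)\le\theta/v,\qquad\Pr(\xi\le v)\le v/\theta\qquad\text{for all }v>0.$$

*Proof.* The function $H=1/\bar F$ is an increasing convex transformation of $\bar F^{\,\alpha-1}$, so it is convex. It equals 1 on the negative half-line, is below 2 to the left of $\theta$, and satisfies $H(\theta)\ge2$. If $\theta=0$, convexity forces $F=F_0$, contrary to $c_F>1$. So $\theta>0$, and $H(0)=1$ by continuity.

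Convexity now gives $H(v)\ge1+v/\theta$ for $v\ge\theta$, and $H(v)\le1+v/\theta$ for $0\le v<\theta$. These imply the two probability bounds, each of which is trivial on the remaining range.

Suppose that $\alpha>0$, and put $\lambda=1-\alpha$. For $v\ge\theta$, convexity gives

$$\bar F(v)^{-\lambda}\ge1+(2^\lambda-1)\frac v\theta\ge1+\frac{\lambda v}{2\theta}.$$

Integrating, $\mu_F\le\theta+2\theta/\alpha$, and so $c_F\le3\nu\theta/\alpha$ by (1). If $\bar x<\infty$, then (1) gives $c_F\le\nu\int_1^{\bar x}(\theta/v)\,dv\le\nu\theta\bar x$. Together these yield $c_F\le3\nu N\theta$. ∎

*Step 1. Parameters.* With $C_0$ from Proposition 2, define

$$\Lambda=\frac{128}{\delta^2(1-\delta)},\qquad C_1=\frac{10(\Lambda+1)}{\delta(1-\delta)},\qquad C_2=C_1(6\nu+3C_0).$$

Let $T_{k+1}=\exp(T_k^{1/4})$ for $k\ge1$. Choose the constant $T_1\ge64$ so large that the sequence increases, (8) applies, and

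$$C_2T_k^{-1/4}\le4^{-k-1}\qquad\text{for all }k\ge1.\tag{11}$$

Next, choose an integer $M\ge10$ so large that $\omega=1/M$ and $\eta=C_1\omega$ satisfy

$$\eta\le\frac14\qquad\text{and}\qquad C_0\eta+\omega^2\le\frac{\beta}{8\sqrt{T_1}}.\tag{12}$$

None of these choices depends on $N$. Let $m\ge2$ be the least index with $T_m\ge(3\nu N)^2$. By (8), $m=\log^*N+O(1)$. Put

$$\phi=\frac{\pi}{m+2M},\qquad r=\frac1{4\cos^2\phi}=\frac14+\frac{\tan^2\phi}{4}\le\frac14+\omega^2.$$

The number $r$ has the expansion stated in the theorem. It therefore suffices to prove that the rule of Section 4.2 satisfies $R_p\ge r$.

For $k=1,\dots,m$, let

$$\hat b_k=\frac{\sin((k+M-1)\phi)}{2\cos\phi\,\sin((k+M)\phi)}=\frac12-\frac12\tan\phi\,\cot((k+M)\phi).$$

These numbers increase with $k$. Since $(k+M)\phi\in[M\phi,\pi-M\phi]$ and $\tan M\phi\ge M\tan\phi$, they lie within $\omega/2$ of $1/2$. Also,

$$1-\hat b_k=\frac{\sin((k+M+1)\phi)}{2\cos\phi\,\sin((k+M)\phi)},\qquad\text{so}\qquad(1-\hat b_k)\hat b_{k+1}=r.$$

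The targets are $b_0=\frac12-\Lambda\omega$ and $b_k=\hat b_k-\omega4^{-k}$ for $k\ge1$. Thus $|b_k-\frac12|\le\omega\le0.1$ for $k\ge1$. For $1\le k<m$,

$$b_{k+1}-b_k\ge\omega4^{-k-1},\tag{13}$$

$$(1-b_k)b_{k+1}=r+\omega4^{-k}\Big(b_{k+1}-\frac{1-\hat b_k}4\Big)\ge r+\omega4^{-k-1}.\tag{14}$$

Every stopping probability is at most $q(\frac12+\omega)\le3/4$. By (3) and the bounds on $q'$, every stopping probability is also at least

$$q(b_0)-\frac{8(\Lambda+1)\omega}{\delta}\ge\bar p-\frac{10(\Lambda+1)\omega}{\delta}=\bar p-(1-\delta)\eta\ge q\big(\tfrac12-\eta\big).$$

Hence the rule is well defined and $\eta$-close.

*Step 2. The effect of the correction.*

**Lemma 3.** *Fix any history $h$ and any sequence of further draws that contains no record.*

*(a) If all rounds $t\ge1$ have level at most $k$, then $A_0\le b_k$.*

*(b) If all rounds $t\ge1$ have level at least $k$, and $h$ ends with a record, then $A_0\ge b_k$.*

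*Proof.* For $t\ge1$, let $b^{(t)}$ be the target in round $t$, and let $\Psi_t=\Phi_{p_{t-1}}\circ\Phi_{p_t}$. This map is affine and increasing, with slope below 1. Direct calculation gives

$$\Psi_t(b)-b=(1-\delta b)\big[p_{t-1}-q(b)+\delta(1-p_{t-1})(p_t-q(b))\big].$$

By (3), $\Psi_t(b^{(t)})\le b^{(t)}$, with equality if $p_{t-1}\ge q(b^{(t)})$.

(a) We have $p_t\le q(b_k)$ for all $t\ge1$, so $A_2\le b_k$. The function $\Psi_1(b)-b$ is decreasing, and it is nonpositive at $b^{(1)}\le b_k$. Thus $A_0=\Psi_1(A_2)\le\Psi_1(b_k)\le b_k$.

(b) Call round $t$ *low* if $p_t<q(b_k)$. Round 0 is not low, because $h$ ends with a record. If round $t$ is low, the correction in (3) is active, and so $p_{t-1}>q(b^{(t)})\ge q(b_k)$. Hence round $t-1$ is not low, and $\Psi_t$ has fixed point $b^{(t)}\ge b_k$.

The rounds therefore split into disjoint pairs $(t-1,t)$ with $t$ low, and single rounds that are not low. The map associated with each block has its fixed point in $[b_k,1]$, and so sends that interval into itself. By (2), $A_0\ge b_k$. ∎

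*Step 3. Cases with room to spare.* Fix $F\in\mathcal R(\alpha,\bar x)$ and any history $h$, and write $c=c_F$. If $y\ge c$, Proposition 2(a) and (12) give a payoff ratio of at least $\frac12-C_0\eta\ge r$.

Assume from now on that $y<c$. Then Lemma 2 applies. Put $u=c/\theta$. If $u^2\le T_1$, then

$$\mu_F(c)\ge\tfrac12\min\{\theta,c\}\ge\frac{c}{2\sqrt{T_1}}.$$

Proposition 2(a) and (12) give a payoff ratio of at least $\frac14+\omega^2\ge r$.

By Lemma 2, $u^2\le T_m$. It remains to treat the case

$$T_k<u^2\le T_{k+1}\qquad\text{for some }k\in\{1,\dots,m-1\}.$$

*Step 4. The acceptance factor at $h$.* We claim that

$$a_p(F,h)\le b_k+4\eta\nu T_k^{-1/2}.\tag{15}$$

Put $v=y/\theta<u$.

*Case 1.* Suppose that $T_j<v^2\le T_{j+1}$ for some $j\in\{1,\dots,k\}$. Draws in $I=(y/T_{j+1},\,y]$ are not records and have level at most $j$. By Lemma 2,

$$\Pr(\xi\notin I)\le\frac1v+\frac{v}{T_{j+1}}\le2T_j^{-1/2}.$$

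Lemmas 3(a) and 1(c) give $a_p(F,h)\le b_j+4\eta\nu T_j^{-1/2}$. For $j=k$, this is (15). For $j<k$, the right side is at most $b_{j+1}\le b_k$, by (11) and (13).

*Case 2.* Suppose that $v^2\le T_1$. Records may now be frequent, so we use the low target $b_0$ instead. By symmetry and Lemma 2, the event

$$\theta/\sqrt{T_1}<\xi_2\le\xi_1\le\theta\sqrt{T_1}$$

has probability at least $\frac12-2/\sqrt{T_1}\ge\frac14$. On this event, $\xi_2$ is not a record and $\xi_2>y_2/T_1$. So round 2 has level 0, and $p_2\le q(b_0)$.

Write $\bar b=\frac12+\omega$, and recall that $A_t\le\bar b$ always. On the event,

$$A_2\le\Phi_{q(b_0)}(\bar b)\le\bar b-(1-\delta)(\bar b-b_0)\le\bar b-(1-\delta)\Lambda\omega.$$

The map $\Phi_{q(\bar b)}$ dominates $\Phi_{p_0}$ and $\Phi_{p_1}$, fixes $\bar b$, and has slope at least $\delta/4$. So on the event,

$$A_0\le\bar b-\frac{\delta^2}{16}(1-\delta)\Lambda\omega=\bar b-8\omega.$$

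Taking expectations gives $a_p(F,h)\le\bar b-2\omega=\frac12-\omega\le b_k$. This proves (15).

*Step 5. The acceptance factor after a large draw.* Let $Z=c\,e^{\sqrt u}$. Since $\sqrt u>T_k^{1/4}$, we have $Z>cT_{k+1}$. Let $h'$ end with a record above $Z$. After $h'$, draws in $[0,c]$ are not records and have level at least $k+1$. By Lemma 2, $\Pr(\xi>c)\le1/u\le T_k^{-1/2}$. Lemmas 3(b) and 1(c) give

$$a_p(F,h')\ge b_{k+1}-2\eta\nu T_k^{-1/2}.\tag{16}$$

*Step 6. The payoff ratio.* By Lemma 2,

$$\frac{\mu_F(Z)}c\le\frac{\theta\,(1+\ln(Z/\theta))}{c}=\frac{1+\ln u+\sqrt u}{u}\le\frac3{\sqrt u}\le3T_k^{-1/4}.$$

Combining this with (15), (16), and Proposition 2(b), we obtain

$$\frac{U_p(F,h)}{V(F,y)}\ge(1-b_k)b_{k+1}-C_2\,\omega\,T_k^{-1/4}\ge r,$$

where the last inequality follows from (11) and (14). Hence $R_p\ge r$. ∎
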